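# Exact Predictions Can Hurt: The Closed-Loop Price of Prediction-Powered Adaptive Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Prediction-Powered Adaptive Inference (PPAI) gives asymptotically valid intervals and is at least as efficient as labeled-only estimation, provided the bandit policy converges. When the estimator also drives the policy, however, predictions change which data are collected. We determine how much of the guarantee survives this feedback. We study two-armed $\epsilon$-greedy bandits with a linear working model, finitely many contexts, bounded rewards, and coefficient gaps of order at most $T^{-1/2}$. PPAI, with its tuning parameter clipped, receives abundant unlabeled data and the true mean reward as its predictor. Let $\kappa=(2-\epsilon)/\epsilon$, and compare, as $T\to\infty$, the experiments driven by PPAI and by weighted least squares. For tied arms, the worst-case ratio of mean squared errors is exactly $\sqrt\kappa-1+1/\sqrt\kappa$. For nearly tied arms, mean squared error and regret can both grow by a factor of order $\kappa/\log\kappa$, and neither can grow by more than $\kappa$. Finally, in some tied environments, whose dimension depends on $\epsilon$, labeled-only intervals have nominal coverage while PPAI coverage tends to zero as $\epsilon\to0$. The critical value needed to restore validity is $(1+o(1))\sqrt{2\log\log\kappa}$.

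## 1. Introduction

In an adaptive experiment, an estimator often has two jobs. It chooses actions while the experiment runs, and it supports inference when the experiment ends. Replacing the estimator therefore changes the data as well as their analysis.

Sargent et al. (2026a) introduced PPAI, which combines bandit data with unlabeled contexts and the predictions of a pretrained model. For a fixed environment and a convergent policy, they show that PPAI is asymptotically normal. After tuning, the trace of its covariance is no larger than that of labeled-only weighted least squares (WLS). This comparison uses the same limiting policy for both estimators. In their simulations, each estimator drives its own $\epsilon$-greedy experiment.

These two comparisons agree when the arms are well separated. They need not agree when the gap is comparable to the statistical error, which is the regime that governs the size and power of a test. This raises the question that we study: *if an experiment switches from WLS to PPAI, how much worse can it become, even when the predictions are exact?*

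We consider two arms, a linear working model, finitely many contexts, bounded rewards, and gaps of order at most $T^{-1/2}$. The predictor is the true mean reward, and unlabeled contexts are abundant. On any common dataset, PPAI then dominates WLS asymptotically (Proposition 3.4), so every efficiency loss below is caused by feedback. Write $\kappa=(2-\epsilon)/\epsilon$ for the ratio of the two action probabilities.

We make three **contributions**, each in the limit $T\to\infty$ with $\epsilon$ held fixed.

1. (**Efficiency**) For tied arms, the worst-case inflation of mean squared error is exactly $\sqrt\kappa-1+1/\sqrt\kappa$. Two features suffice to approach it (Theorem 3.5).

2. (**Regret**) Near a tie, predictions can harm estimation and decisions together. With $O(\log\log\kappa)$ features, mean squared error and regret can both grow by a factor of order $\kappa/\log\kappa$ (Theorem 3.6). This is within one logarithm of the upper bound $\kappa$.

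3. (**Validity**) Predictions can turn valid intervals into intervals that almost never cover, when $\epsilon$ is small and the dimension is large. We find the worst-case size of the Wald statistic, including its leading constant (Theorem 3.7).

These results do not contradict the pointwise theorems of Sargent et al. (2026a). They show that those theorems cannot be made uniform over environments, and they quantify the failure. They concern PPAI and are not lower bounds for every way of using predictions.

### 1.1. Related Work

**Prediction-Powered Inference.** The framework and its power tuning are due to Angelopoulos et al. (2023; 2024). The closest work to ours is Sargent et al. (2026a) and its sequel on ranking (Sargent et al., 2026b). The sequel lets the policy use the unlabeled sample, but it still compares estimators under one convergent policy. With independent data, Mani et al. (2025) show that estimating the tuning parameter can make weak predictions harmful in finite samples. Our losses are of first order, and they occur with exact predictions and optimal tuning. Ji et al. (2025) obtain regret improvements from surrogate rewards in non-contextual bandits.

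**Inference in Adaptive Experiments.** Chen et al. (2021) introduced the WLS-driven $\epsilon$-greedy experiment. Non-normality and non-uniformity near ties are known (Zhang et al., 2020), and Guo & Xu (2026) show numerically that policy instability can disrupt inverse-propensity inference. Hadad et al. (2021) and Leiner et al. (2025) restore normality by stabilizing variances. Diffusion limits for small gaps were developed by Fan & Glynn (2021) and Kuang & Wager (2024). Raghavan et al. (2018) show that sharing data across groups can increase one group's regret. To our knowledge, no earlier work bounds the effect of prediction-based variance reduction on the experiment that it drives in the worst case.

**Probabilistic Tools.** We use oscillating Brownian motion (Keilson & Wellner, 1978) and its extremal property (McNamara, 1983). Our limit argument follows the approach to discontinuous coefficients in Krylov & Liptser (2002). The iterated logarithm is familiar from optional stopping. What is new in Theorem 3.7 is that ordinary $\epsilon$-greedy attains it at a fixed horizon.

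### 1.2. PPAI Background

Fix an arm $a$ with predictor $f_a$, and let $w_s=1\{A_s=a\}/\pi_s(a\mid X_s)$. Let $\mathbb P_n$ average over rounds $s\le n$, and let $\tilde{\mathbb P}_n$ average over the $N_n$ unlabeled contexts available at round $n$. The linear PPAI estimator is

$$
\hat\theta_{a,n}=\Big((1-\lambda)\mathbb P_n[wXX^\top]+\lambda\tilde{\mathbb P}_n[XX^\top]\Big)^{-1}\Big(\mathbb P_n[wX(Y-\lambda f_a(X))]+\lambda\tilde{\mathbb P}_n[Xf_a(X)]\Big).\tag{1}
$$

WLS is the case $\lambda=0$.

To describe the tuning rule, write $v^{\otimes2}=vv^\top$ and $\mathbb P=\mathbb P_{n-1}$. Let $g_{Y,s}=X_s(Y_s-X_s^\top\hat\theta_{a,s})$, and define $g_{f,s}$ with $f_a(X_s)$ in place of $Y_s$. Put

$$
\hat J=\mathbb P[wXX^\top],\qquad \bar g=\mathbb P[wg_f],\qquad Q=\tfrac n{N_n}\big(\mathbb P[wg_f^{\otimes2}]-\bar g^{\otimes2}\big)-\bar g^{\otimes2}.
$$

The tuning rule and plug-in covariance are

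$$
\hat\lambda=\frac{\operatorname{tr}\big(\hat J^{-1}\mathbb P[w^2g_fg_Y^\top]\hat J^{-1}\big)}{\operatorname{tr}\big(\hat J^{-1}(\mathbb P[w^2g_f^{\otimes2}]+Q)\hat J^{-1}\big)},\qquad
\hat\Sigma_a=\hat J^{-1}\big(\mathbb P[w^2(g_Y-\lambda g_f)^{\otimes2}]+\lambda^2Q\big)\hat J^{-1}.\tag{2}
$$

We adopt two conventions. First, $\hat\lambda$ is clipped to a fixed bounded interval containing $1$, and equals $1$ when undefined. Second, the estimate is set to zero if (1) is undefined or has norm above a fixed radius $R_\theta$.

## 2. Problem Setting

Fix $\epsilon\in(0,1)$, and set $\pi_{\min}=\epsilon/2$ and $\kappa=(1-\pi_{\min})/\pi_{\min}$. At round $n\le T$:

1. The environment draws an independent copy of $(X,Y(0),Y(1))$ and reveals $X_n\in\mathbb R^d$.
2. Arm $1$ is played with probability
$$
\pi_n(1\mid X_n)=\pi_{\min}+(1-\epsilon)\,1\{X_n^\top(\hat\theta_{1,n-1}-\hat\theta_{0,n-1})>0\}.\tag{3}
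$$
3. The reward $Y_n=Y_n(A_n)$ is observed, and the estimates are updated.

The *PPAI loop* uses $\lambda=\hat\lambda$, both in (3) and for the final report. The *WLS loop* uses $\lambda=0$ for both.

Let $\theta_a^*$ be the least squares projection coefficient of $Y(a)$ on $X$. We compare the loops through

$$
\mathrm{MSE}_T=T\sum_{a}\mathbb E\|\hat\theta_{a,T}-\theta_a^*\|^2,\qquad
\mathrm{Reg}_T=\sum_{n\le T}\mathbb E\Big[\max_aX_n^\top\theta_a^*-X_n^\top\theta_{A_n}^*\Big],
$$

and through the Wald statistics for arm $1$,

$$
Z_T^{(j)}=\sqrt T\,\big(\hat\theta^{(j)}_{1,T}-\theta_1^{*(j)}\big)\big/(\hat\Sigma_1)_{jj}^{1/2}.
$$

The regret includes the cost of forced exploration.

### 2.1. Warm-Up: The Noisier Arm Leads

We first describe the mechanism informally. Suppose that one coefficient determines the greedy arm, and that the arms are tied. Let the score for this coefficient have variance $1$ on arm $0$ and variance $b$ on arm $1$.

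Inverse propensity weighting multiplies the variance of the trailing arm by $\kappa$ relative to the leader. The running difference of the scores therefore has variance rate $\kappa+b$ while arm $1$ leads, and $1+\kappa b$ while it trails. A martingale spends more time where it moves slowly, and arm $1$ trails for an expected fraction

$$
p(b)=\frac{\sqrt{\kappa+b}}{\sqrt{\kappa+b}+\sqrt{1+\kappa b}}\tag{4}
$$

of the experiment. In particular, the noisier arm usually leads.

Now suppose that the variance $b$ comes from misspecification, so that exact predictions remove it. Arm $1$ then usually trails. Consider a second coefficient of arm $1$, whose noise cannot be predicted. Its variance is multiplied by

$$
\frac{1+(\kappa-1)p(0)}{1+(\kappa-1)p(b)}.\tag{5}
$$

Theorem 3.5 makes this example rigorous and shows that its limit $b\to\infty$ is the worst case among all ties.

## 3. The Price of Predictions under General Designs

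An *environment* is a specification that satisfies the following three assumptions.

**Assumption 3.1** (Finite bounded model). The context $X$ has finite support, and $J=\mathbb E[XX^\top]$ is nonsingular. The rewards are
$$
Y(a)=X^\top\theta_a^*+h_a(X)+\xi_a,
$$
where $\mathbb E[Xh_a(X)]=0$, $\mathbb E[\xi_a\mid X]=0$, and $\xi_a$ is bounded.

**Assumption 3.2** (Local gap). Only $\theta_1^*$ may depend on $T$. We have $\|\theta_0^*\|<R_\theta$ and $\sqrt T(\theta_1^*-\theta_0^*)\to\Delta\in\mathbb R^d$. The environment is *tied* if $\Delta=0$.

**Assumption 3.3** (Exact predictions). The predictor is $f_a(x)=\mathbb E[Y(a)\mid X=x]$. The unlabeled contexts are independent copies of $X$, independent of the experiment's contexts and potential outcomes, and $N_n/n\to\infty$.

The function $h_a$ is the part of the residual that predictions remove, while $\xi_a$ remains. We first record what holds for arbitrary policies.

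**Proposition 3.4** (Universal bounds). *Fix an environment, and consider policies that give each arm probability at least $\pi_{\min}$.*

*(i) If both estimators are computed from the same data, then $\mathrm{MSE}_T^{\rm PPAI}\le\mathrm{MSE}_T^{\rm WLS}+o(1)$.*

*(ii) If they use different policies, then $\mathrm{MSE}_T^{\rm PPAI}\le\kappa\,\mathrm{MSE}_T^{\rm WLS}+o(1)$ and $\mathrm{Reg}_T^{\rm PPAI}\le\kappa\,\mathrm{Reg}_T^{\rm WLS}$.*

From now on, superscripts refer to the two loops of Section 2.

**Theorem 3.5** (Exact price at a tie). *Let $C_\kappa=\sqrt\kappa-1+1/\sqrt\kappa$. In every tied environment,*
$$
\mathrm{MSE}_T^{\rm PPAI}\le C_\kappa\,\mathrm{MSE}_T^{\rm WLS}+o(1).
$$
*For every $C<C_\kappa$, there is an environment with $d=2$ and $\theta_0^*=\theta_1^*$ in which*
$$
\liminf_{T\to\infty}\ \mathrm{MSE}_T^{\rm PPAI}/\mathrm{MSE}_T^{\rm WLS}\ge C.
$$

Since $C_\kappa>1$ for every $\epsilon<1$, safety fails at every exploration rate short of uniform sampling. Near ties can be much worse than exact ties.

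**Theorem 3.6** (Price near a tie). *There is a universal constant $c>0$ such that, for every $\epsilon\in(0,1)$ and every integer $k\ge1$, some environment with $d=2k+1$ satisfies*
$$
\liminf_{T\to\infty}\ \min\left\{\frac{\mathrm{MSE}_T^{\rm PPAI}}{\mathrm{MSE}_T^{\rm WLS}},\ \frac{\mathrm{Reg}_T^{\rm PPAI}}{\mathrm{Reg}_T^{\rm WLS}}\right\}\ \ge\ \frac{c\,\kappa^{1-2^{-k}}}{1+\log\kappa}.
$$
*For $k=\lceil\log_2(1+\log\kappa)\rceil$, the right side is at least $(c/e)\,\kappa/(1+\log\kappa)$.*

Thus the loss of precision need not buy better decisions. In these examples, $\mathrm{Reg}_T$ also equals the true expected reward lost against the best linear decision rule. We do not know whether the logarithm separating Theorem 3.6 from Proposition 3.4 is necessary.

The proof builds a chain of $k$ levels. A wrong greedy choice at one level inflates the noise at the next. In the PPAI loop, errors pass through the whole chain with constant probability. In the WLS loop, each level has additional noise from misspecification, which becomes large when that level is wrong and quickly ends the error. Each level roughly takes the square root of the error burden that it inherits.

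**Theorem 3.7** (Loss of validity). *Fix $\delta\in(0,1/2]$, and let $z_\kappa=\sqrt{2\log\log\kappa}$. The following hold for all sufficiently small $\epsilon$.*

*(i) There is an environment with $\theta_0^*=\theta_1^*=0$, rewards in $[-1,1]$, and dimension depending on $\epsilon$ and $\delta$, with two properties. In the WLS loop, $Z_T^{(j)}\xrightarrow{d}\mathcal N(0,1)$ for every $j$. In the PPAI loop,*
$$
\liminf_{T\to\infty}\Pr\big(Z_T^{(1)}>(1-\delta)z_\kappa\big)\ge1-\delta.
$$

*(ii) In every environment, and for every $j$ with $\mathbb E[\xi_1^2(J^{-1}X)_j^2]>0$, the PPAI loop satisfies*
$$
\limsup_{T\to\infty}\Pr\big(|Z_T^{(j)}|\ge(1+\delta)z_\kappa\big)\le\delta.
$$

By part (i), worst-case coverage tends to zero as $\epsilon\to0$, at every nominal level. In the example, the norm of many nuisance estimates tracks the accumulated variance. The greedy rule then slows the Wald statistic down once it is large, which imitates optional stopping.

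**Remark 3.8** (Convergent policies). Our examples depend on $\theta_1^*-\theta_0^*$ only through $\Delta$, and none contains the zero context. We may therefore perturb $\theta_1^*$ by $o(T^{-1/2})$ so that every context has a nonzero gap. If any one of the resulting instances is run indefinitely, both estimators are consistent by the proof of Lemma B.1, so both policies converge. The failures at horizon $T$ therefore occur on instances that satisfy the policy convergence assumption of Sargent et al. (2026a).

Proposition 3.4(i) gives a simple way to keep the efficiency guarantee: let WLS drive the policy, and use PPAI only for the report.

## 4. Numerical Values

Table 1 evaluates (5) at the exploration rates used by Sargent et al. (2026a). The entries are limiting values computed from the formula. The last column equals $C_\kappa$.

| $\epsilon$ | $\kappa$ | $b=1$ | $b=10$ | $b\to\infty$ |
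|---|---|---|---|---|
| 0.30 | 5.67 | 1.29 | 1.65 | 1.80 |
| 0.10 | 19 | 1.56 | 2.59 | 3.59 |
| 0.05 | 39 | 1.69 | 3.09 | 5.41 |
| 0.01 | 199 | 1.86 | 3.76 | 13.18 |

*Table 1.* Inflation of mean squared error by exact predictions in the tied example.

These are worst-case designs with widely separated scales. Theorems 3.6 and 3.7 are informative only for very small $\epsilon$, and we have not optimized the constant $c$.

## References

Angelopoulos, A. N., Bates, S., Fannjiang, C., Jordan, M. I., and Zrnic, T. Prediction-powered inference. *Science*, 2023.

Angelopoulos, A. N., Duchi, J. C., and Zrnic, T. PPI++: Efficient prediction-powered inference. arXiv:2311.01453, 2024.

Chen, H., Lu, W., and Song, R. Statistical inference for online decision making: In a contextual bandit setting. *JASA*, 2021.

Darling, D. A. and Erdős, P. A limit theorem for the maximum of normalized sums of independent random variables. *Duke Math. J.*, 1956.

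Fan, L. and Glynn, P. W. Diffusion approximations for Thompson sampling. arXiv:2105.09232, 2021.

Guo, Y. and Xu, Z. Statistical inference for misspecified contextual bandits. arXiv:2606.22639, 2026.

Hadad, V., Hirshberg, D. A., Zhan, R., Wager, S., and Athey, S. Confidence intervals for policy evaluation in adaptive experiments. *PNAS*, 2021.

Jacod, J. and Shiryaev, A. N. *Limit Theorems for Stochastic Processes*. Springer, 2003.

Ji, W., Pan, Y., Zhu, R., and Lei, L. Multi-armed bandits with machine learning-generated surrogate rewards. arXiv preprint, 2025.

Karatzas, I. and Shreve, S. E. *Brownian Motion and Stochastic Calculus*. Springer, 1991.

Keilson, J. and Wellner, J. A. Oscillating Brownian motion. *J. Appl. Probab.*, 1978.

Krylov, N. V. and Liptser, R. On diffusion approximation with discontinuous coefficients. *Stochastic Process. Appl.*, 2002.

Kuang, X. and Wager, S. Weak signal asymptotics for sequentially randomized experiments. *Management Science*, 2024.

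Leiner, J., Dunn, R., and Ramdas, A. Adaptive off-policy inference for M-estimators under model misspecification. arXiv:2509.14218, 2025.

Mani, P., Xu, P., Lipton, Z. C., and Oberst, M. No free lunch: Non-asymptotic analysis of prediction-powered inference. arXiv preprint, 2025.

McNamara, J. M. Optimal control of the diffusion coefficient of a simple diffusion process. *Math. Oper. Res.*, 1983.

Raghavan, M., Slivkins, A., Vaughan, J. W., and Wu, Z. S. The externalities of exploration and how data diversity helps exploitation. *COLT*, 2018.

Revuz, D. and Yor, M. *Continuous Martingales and Brownian Motion*. Springer, 1999.

Sargent, G., Sun, W. W., Zhang, Z., and Liu, Y. Prediction-powered adaptive inference with pretrained AI models for contextual bandits. *ICML*, 2026a.

Sargent, G., Sun, W. W., Zhang, Z., and Liu, Y. Prediction-powered LLM ranking with adaptively collected human feedback. arXiv:2611.13186, 2026b.

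Zhang, K. W., Janson, L., and Murphy, S. A. Inference for batched bandits. *NeurIPS*, 2020.

# A. Proofs of Main Results

Let $\chi(y)=\kappa$ for $y\le0$ and $\chi(y)=1$ for $y>0$. For a real process $G$ on $[0,1]$, define its nonpositive time and its *load* by

$$
O(G)=\int_0^11\{G_t\le0\}\,dt,\qquad \ell(G)=\mathbb E\int_0^1\chi(G_t)\,dt=1+(\kappa-1)\,\mathbb EO(G).
$$

**Switching systems.** A *switching system* consists of a drift vector $\mu$ and finitely many *sources* $(u_i,q_i)$. We say that source $i$ reads $u_i$ and writes $q_i$. A *solution* is a process $V_t=\mu t+M_t$ on $[0,1]$, where $M$ is a continuous martingale with $M_0=0$ and

$$
\langle M\rangle_t=\sum_iq_iq_i^\top\int_0^t\chi(u_i^\top V_s)\,ds.\tag{6}
$$

On an extended probability space, $M=\sum_iq_i\int\chi(u_i^\top V)^{1/2}dB_i$ for independent Brownian motions $B_i$ (Karatzas & Shreve, 1991, Proposition 5.4.6). We prove every bound for all solutions, so uniqueness is never needed.

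Call $u$ *regular* if $u^\top\mu\ne0$ or $u^\top q_i\ne0$ for some $i$. We require every $u_i$ to be regular. For regular $u$,

$$
u^\top V_t\ne0\quad\text{for almost every }t,\text{ almost surely}.\tag{7}
$$

Indeed, either $u^\top V_t=t\,u^\top\mu$, or its variance rate is bounded below and the occupation times formula applies.

**The bandit system.** Put $r_a=\xi_a$ for PPAI and $r_a=h_a(X)+\xi_a$ for WLS. Define

$$
v_a(x)=\Pr(X=x)\,\mathbb E[r_a^2\mid X=x]/(1-\pi_{\min}),
$$

so that $v_a^{\rm PPAI}\le v_a^{\rm WLS}$. The bandit system has state $(V_0,V_1)\in\mathbb R^{2d}$, drift $(0,\Delta)$, and martingale part $(M_0,M_1)$. Write $S=V_1-V_0$.

There is one source for each pair $(a,x)$ with $x\ne0$ and $v_a(x)>0$. It reads $(2a-1)x^\top S$ and writes $v_a(x)^{1/2}J^{-1}x$ in block $a$. It is regular because $x^\top J^{-1}x>0$. Lemma B.3 shows that this system describes every subsequential limit of the corresponding loop.

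**Layered systems.** A system is *layered* if its coordinates are assigned positive integer levels such that:

- each $u_i$ and each $q_i$ is nonzero and supported on one level;
- each $q_i$ is either a multiple of $u_i$ or lies on a strictly higher level.

Some sources are marked *removable*. Deleting them gives the *reduced* system, whose sources must also be regular. Lemma B.4 approximates the full system by a WLS loop, and the reduced system by the PPAI loop in the same environment.

## A.1. Proof of Proposition 3.4

By Lemma B.1,

$$
\mathrm{MSE}_T=\sum_{a,x}v_a(x)\|J^{-1}x\|^2\ \frac1T\sum_{n\le T}\mathbb E\frac{1-\pi_{\min}}{\pi_n(a\mid x)}+o(1).
$$

The last average lies in $[1,\kappa]$, and it is the same for both estimators on common data. Both MSE claims follow from $v_a^{\rm PPAI}\le v_a^{\rm WLS}$. The regret claim holds because the worse arm always has probability in $[\pi_{\min},\kappa\pi_{\min}]$. $\square$

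## A.2. Proof of Theorem 3.5

*Upper bound.* Suppose $\Delta=0$. In either bandit system, the process $G$ read by a source is a martingale whose variance rate lies in $[v,\kappa v]$ for some $v>0$. Lemma B.5 gives

$$
\frac1{1+\sqrt\kappa}\le\mathbb EO(G)\le\frac{\sqrt\kappa}{1+\sqrt\kappa},\qquad\text{so}\qquad\sqrt\kappa\le\ell(G)\le\kappa+1-\sqrt\kappa.
$$

The ratio of the last two endpoints is $C_\kappa$. Insert these bounds in Lemma B.3(ii) and use $v_a^{\rm PPAI}\le v_a^{\rm WLS}$.

*Lower bound.* Take a one-dimensional system with zero drift, a source $(-1,1)$, and a removable source $(1,\sqrt b)$. Its variance rate is $\kappa+b$ on $\{V>0\}$ and $1+\kappa b$ on $\{V<0\}$.

Apply the equality case of Lemma B.5 to $V$ or to $-V$. It gives $\mathbb EO(V)=p(b)$ in the full system and $\mathbb EO(V)=p(0)$ in the reduced system. The ratio of the loads is (5), which tends to $C_\kappa$ as $b\to\infty$. Lemma B.4 supplies the environment. $\square$

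## A.3. Proof of Theorem 3.6

Put $L=1+\log\kappa$, and set

$$
\gamma_j=2^{j-k-2},\qquad\mu_j=\gamma_j\sqrt\kappa,\qquad b_j=(80L)^2\kappa^{2^{1-j}}.
$$

Level $j\in\{1,\dots,k\}$ has two coordinates $V_j^\pm$, with unit vectors $e_j^\pm$ and common drift $\mu_j$. The sources are:

- $(\pm(e_1^+-e_1^-),\ e_1^+-e_1^-)$;
- $(e_{j-1}^\pm,\ e_j^+-e_j^-)$ for $2\le j\le k$;
- the removable sources $(e_j^\pm,\ \sqrt{b_j}\,e_j^\pm)$ for $1\le j\le k$.

This system is layered, and all its sources are regular before and after reduction. A solution has the form

$$
V_j^\pm(t)=\mu_jt\pm D_j(t)+\int_0^t\sqrt{b_j\chi(V_j^\pm)}\,dB_j^\pm.\tag{8}
$$

The martingales $D_j$ are orthogonal to each other and to every $B_i^\pm$. Their variance rates are $\alpha_1=1+\kappa$, by (7), and $\alpha_j=\chi(V_{j-1}^+)+\chi(V_{j-1}^-)$ for $j\ge2$. In the reduced system, the last term of (8) is absent.

*Step 1: errors persist in the reduced system.* Write $D_j=\int\sqrt{\alpha_j}\,dW_j$. By Lévy's characterization, the $W_j$ are independent Brownian motions. By induction, $\alpha_j$ is a function of $W_1,\dots,W_{j-1}$. Conditionally on these, $D_j(t)$ is therefore centered Gaussian with variance $\int_0^t\alpha_j$.

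Let $\beta_j=\sup_{0<t\le1}\Pr(|D_j(t)|<\mu_jt)$, with $\beta_0=0$. Fix $t$, and let $U$ be the fraction of $[0,t]$ on which $\alpha_j\ge\kappa$. For $j=1$ we have $U=1$. For $j\ge2$, whenever $|D_{j-1}(s)|\ge\mu_{j-1}s$, one of $V_{j-1}^\pm(s)$ is nonpositive. In both cases, $\mathbb E(1-U)\le\beta_{j-1}$.

The conditional variance of $D_j(t)$ is at least $\kappa tU$. Hence

$$
\Pr\big(|D_j(t)|<\mu_jt\mid W_1,\dots,W_{j-1}\big)\le\min\{1,\gamma_j/\sqrt U\}\le1-U+\gamma_j.
$$

The last step bounds the minimum by the average of its arguments with weights $1-U$ and $U$. Thus $\beta_j\le\beta_{j-1}+\gamma_j$, and $\beta_k\le1/2$. By the symmetry of $D_k(t)$, we get $\Pr(V_k^+(t)\le0)\ge1/4$ for every $t$. Therefore

$$
\ell(V_k^+)\ge\kappa/4.\tag{9}
$$

*Step 2: errors shrink in the full system.* Write $O_j^\pm=O(V_j^\pm)$ and $O_0^\pm=1$. We show by induction that

$$
\mathbb E\sqrt{\kappa O_{j-1}^\pm}\le b_j/\mu_j.\tag{10}
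$$

For $j=1$, this follows from $b_1\ge\kappa$ and $\mu_1\le\sqrt\kappa$.

Assume (10) for $j$. Split $D_j=D'+D''$, where $D'=\int1\{\alpha_j=2\}\,dD_j$. Then $d\langle D'\rangle\le2\,dt$ and $\langle D''\rangle_1\le2\kappa(O_{j-1}^++O_{j-1}^-)$. Consequently $\mathbb E\langle D''\rangle_1^{1/2}\le3b_j/\mu_j$. Since $b_j\ge2$, Lemma B.6 yields

$$
\Pr\Big(\sqrt{\kappa O_j^\pm}>y\Big)\le\frac{y_j}y,\qquad y_j=\frac{40\sqrt{b_j}}{\mu_j}\ge\kappa^{-1/2}.\tag{11}
$$

Integrating $\min\{1,y_j/y\}$ over $[0,\sqrt\kappa]$ gives

$$
\mathbb E\sqrt{\kappa O_j^\pm}\le Ly_j=\frac{80L\sqrt{b_j}}{\mu_{j+1}}=\frac{b_{j+1}}{\mu_{j+1}}.
$$

This completes the induction.

Now integrate (11) with $j=k$ against $2y\,dy$ on $[0,\sqrt\kappa]$. This gives $\mathbb E[\kappa O_k^+]\le2y_k\sqrt\kappa=320\sqrt{b_k}$. Hence

$$
\ell(V_k^+)\le25601\,L\,\kappa^{2^{-k}}.\tag{12}
$$

Apply Lemma B.4 to the coordinate $V_k^+$, using (9) and (12). This proves the bound with $c=10^{-6}$. For the stated choice of $k$, we have $\kappa^{2^{-k}}\le e$. $\square$

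## A.4. Proof of Theorem 3.7

*Part (ii).* In the PPAI system, coordinate $j$ of $M_1$ has variance rate in $[v,\kappa v]$ for some $v>0$. By time change and scaling, every subsequential limit of $Z_T^{(j)}$ has the form $W_\tau/\sqrt\tau$, where $W$ is a Brownian motion and $\tau\in[1,\kappa]$. The law of the iterated logarithm gives $\sup_{1\le u\le\kappa}|W_u|/\sqrt u\le(1+o(1))z_\kappa$ almost surely. This proves the claim.

*Part (i).* Set

$$
z=(1-\delta)z_\kappa,\qquad z'=(1+\delta)z,\qquad\gamma=\sqrt{2\log\kappa}/z'.
$$

*Step 1: the environment.* For a large integer $m$, let $\eta^2=1/(\gamma\sqrt m)<1$. Let $\omega$ be uniform on $\{\pm1\}^m$, and let $\zeta$ be an independent random sign. Set $Y(0)=0$, and draw $(X,Y(1))$ as follows.

| Probability | $X$ | $Y(1)$ |
|---|---|---|
| $1/4$ | $(1,\ \eta\omega)$ | $\zeta$ |
| $1/4$ | $(-1,\ \eta\omega)$ | $\omega_1\omega_2$ |
| $1/2$ | $(0,\ \sqrt{1-\eta^2}\,\omega)$ | $0$ |

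Then $J=I/2$ and $\theta_0^*=\theta_1^*=0$. The first row contributes $\xi_1$, and the second contributes $h_1$.

In the WLS system, the sources come in pairs $\pm x$ with equal weights. Since $\chi(y)+\chi(-y)=1+\kappa$ for $y\ne0$, (7) shows that $M_1$ is a Brownian motion with a constant nonsingular covariance. Lemma B.3(i) gives the WLS claim.

*Step 2: the limit $m\to\infty$.* In the PPAI system, only the first row remains. For each $m$, take any solution. After multiplying $S$ by a positive constant, we can write $S=(U,\eta H)$, where $U$ and each $H_j$ have the same quadratic variation $\tau$, and

$$
\dot\tau_t=1+(\kappa-1)\Pr\nolimits_\omega\big(\gamma U_t+\omega^\top H_t/\sqrt m\le0\big),\qquad d\langle H\rangle\preceq\kappa I\,dt.
$$

The limiting Wald statistic is $U_1/\sqrt{\tau_1}$.

By Itô's formula, $\|H_t\|^2/m-\tau_t=(2/m)\int_0^tH^\top dH$, which has variance at most $4\kappa^2/m$. We also have $\tau_t\ge t$, and the Burkholder–Davis–Gundy inequality gives $\mathbb E\sum_j|H_j(t)|^3=O(m)$. The Berry–Esseen theorem, applied to $\omega^\top H_t$, now shows that for each $t>0$,

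$$
\dot\tau_t-\varrho(U_t/\sqrt{\tau_t})\xrightarrow{p}0,\qquad\varrho(u)=1+(\kappa-1)\Phi(-\gamma u).
$$

Here $\Phi$ is the standard normal distribution function.

Write $U_t=W(\tau_t)$ for a Brownian motion $W$, and define

$$
A(s)=\int_0^s\frac{du}{\varrho(W_u/\sqrt u)},\qquad\sigma=A^{-1},\qquad\Gamma_t=\frac{W(\sigma_t)}{\sqrt{\sigma_t}}.
$$

By bounded convergence, $A(\tau_1)=\int_0^1\dot\tau_t/\varrho(U_t/\sqrt{\tau_t})\,dt\to1$ in probability. Since $\sigma$ is $\kappa$-Lipschitz, $\tau_1-\sigma_1\to0$ in probability. Both times lie in $[1,\kappa]$, so $U_1/\sqrt{\tau_1}\xrightarrow{d}\Gamma_1$.

This holds for every choice of solutions. By Lemma B.3(i) and the portmanteau theorem,

$$
\limsup_{m\to\infty}\limsup_{T\to\infty}\Pr(Z_T^{(1)}\le z)\le\Pr(\Gamma_1\le z).\tag{13}
$$

*Step 3: the limit $\kappa\to\infty$.* The Gaussian tail bound gives $\varrho(z')\le2$. Moreover, for large $\kappa$,

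$$
\varrho(z)=\kappa^{1-(1+\delta)^{-2}+o(1)}\ge\kappa^\delta,
$$

because $1-(1+\delta)^{-2}>\delta$ on $(0,1/2]$.

Put $\Lambda=\kappa^{\delta/2}$. By Brownian scaling, the law of $\Gamma_t$ does not depend on $t$. Since $\varrho$ is decreasing, the substitution $u=\sigma_t$ gives

$$
\Pr(\Gamma_1\le z)=\mathbb E\int_0^11\{\Gamma_t\le z\}\,dt\le\Pr(\sigma_1>\Lambda)+\frac\Lambda{\varrho(z)}.\tag{14}
$$

The last term tends to zero.

Darling & Erdős (1956) show that $\max_{n\le\Lambda}W_n/\sqrt n=(1+o_p(1))\sqrt{2\log\log\Lambda}$, where $n$ ranges over positive integers. Here $\sqrt{2\log\log\Lambda}\sim z_\kappa$, while $z'=(1-\delta^2)z_\kappa$. So the first integer $n$ with $W_n\ge(z'+1)\sqrt n$ is at most $\Lambda-2$ with probability tending to one. By a union bound, it is also at least $z'^2$ with probability tending to one.

On these events, $W_u\ge z'\sqrt u$ throughout $[n,n+2]$ unless $W$ falls by $\sqrt n-1$ during that interval. By the strong Markov property, such a fall has vanishing probability. Otherwise $\varrho(W_u/\sqrt u)\le2$ on an interval of length $2$, so $A(\Lambda)\ge1$ and $\sigma_1\le\Lambda$.

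Thus (14) tends to zero. Take $\kappa$ large, and then choose $m$ using (13). $\square$

# B. Lemmas

**Lemma B.1** (Linearization). *Fix an environment. Let the policy depend arbitrarily on $T$, the past, and the unlabeled contexts, subject to $\pi_n(a\mid x)\ge\pi_{\min}$. For either estimator, define*
$$
M_a^T(t)=T^{-1/2}J^{-1}\sum_{s\le tT}\frac{1\{A_s=a\}}{\pi_s(a\mid X_s)}X_sr_{a,s}.
$$
*Then $M_0^T$ and $M_1^T$ are orthogonal martingales, with*
$$
\langle M_a^T\rangle_t=\sum_xv_a(x)(J^{-1}x)^{\otimes2}\,\frac1T\sum_{s\le tT}\frac{1-\pi_{\min}}{\pi_s(a\mid x)}.
$$
*For every $t\in(0,1]$,*
$$
\mathbb E\big\|t\sqrt T(\hat\theta_{a,\lfloor tT\rfloor}-\theta_a^*)-M_a^T(t)\big\|^2\to0.
$$
*At the final round, $\hat\Sigma_a-\langle M_a^T\rangle_1\xrightarrow{p}0$.*

*Proof.* Include all unlabeled contexts in the initial $\sigma$-field. The martingale statements follow from $\mathbb E[Xr_a]=0$ and the fact that only one arm is played in each round.

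Drop the index $a$, and let $J_n$ be the matrix inverted in (1). Before truncation at $R_\theta$,

$$
\hat\theta_n-\theta^*=J_n^{-1}\Big(\mathbb P_n[wX\xi]+(1-\lambda)\mathbb P_n[wXh]+\lambda\tilde{\mathbb P}_n[Xh]\Big).\tag{15}
$$

Let $\mathcal E$ be the event that the following hold for all $\sqrt T\le n\le T$.

- The $\mathbb P_n$-averages of $wXX^\top$, $wXh$, $wX\xi$, $w^2h^2XX^\top$, $w^2h\xi XX^\top$ and $w^2\xi^2XX^\top$ are within $n^{-1/4}$ of the averages of their conditional means given the past.
- The $\tilde{\mathbb P}_n$-averages of $XX^\top$ and $Xh$ are within $n^{-1/4}$ of $J$ and $0$.

All summands are bounded. The Azuma–Hoeffding inequality gives $\Pr(\mathcal E^c)\le CTe^{-c'T^{1/4}}$, with constants that do not depend on the policy.

Work on $\mathcal E$, where the following error bounds are deterministic. Since $\lambda$ is bounded, $J_n=J+O(n^{-1/4})$ and (15) is $O(n^{-1/4})$. For large $T$, truncation is therefore inactive at every $n\ge\sqrt T$.

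Now let $n=\lfloor tT\rfloor$. Replacing each $\hat\theta_s$ by $\theta^*$ changes the averages in (2) by $O(T^{-1/4})$. After this replacement, $g_f=Xh$ and $g_Y=X(h+\xi)$. We also have $\hat J=J+o(1)$ and $Q=o(1)$.

The numerator and denominator of $\hat\lambda$ thus differ by $o(1)$. The denominator is at least $\mathbb E[h^2\|J^{-1}X\|^2]-o(1)$. Consequently, either $Xh(X)=0$ almost surely or $\hat\lambda=1+o(1)$. For both estimators, it follows that

$$
\hat\Sigma=J^{-1}\mathbb P_T[w^2r^2XX^\top]J^{-1}+o(1)=\langle M^T\rangle_1+o(1).
$$

The first two averages in (15) have second moments $O(1/n)$, and the third has second moment $O(1/N_n)=o(1/n)$. This proves the mean-square expansion on $\mathcal E$. Off $\mathcal E$, its squared error is $O(T)$, and $T\Pr(\mathcal E^c)\to0$. $\square$

**Lemma B.2** (Stability). *Fix a switching system, allowing sources with $q_i=0$. Let $M^n$ be càdlàg martingales starting at zero, with jumps bounded by constants $\delta_n\to0$, and put $V_t^n=\mu t+M_t^n$. Let $\alpha_i^n$ be progressively measurable processes with values in $[1,\kappa]$. Suppose that*
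$$
\sup_t\Big\|\langle M^n\rangle_t-\sum_iq_iq_i^\top\int_0^t\alpha_i^n\Big\|\le\delta_n,
$$
*and that, for all $t\in(0,1)$ and $\delta>0$,*
$$
\mathbb E\Big[\big|\alpha_i^n(t)-\chi(u_i^\top V_t^n)\big|\,1\{|u_i^\top V_t^n|>\delta\}\Big]\to0.\tag{16}
$$
*Then, along a subsequence, $\big(V^n,(\int_0^1\alpha_i^n)_i\big)$ converges in law to $\big(V,(\int_0^1\chi(u_i^\top V))_i\big)$ for some solution $V$.*

*Proof.* The processes $A_i^n=\int_0^\cdot\alpha_i^n$ are uniformly Lipschitz. Hence $(M^n,A^n)$ is tight, with continuous limit points (Jacod & Shiryaev, 2003, Theorem VI.4.13 and Proposition VI.3.26). Let $(M,A)$ be a limit point.

The martingale Rosenthal inequality bounds $\mathbb E\|M_1^n\|^4$ uniformly in $n$. By uniform integrability, $M$ and $MM^\top-\sum_iq_iq_i^\top A_i$ are martingales. Since $dA_i\ge dt$, the proof of (7) applies to $V_t=\mu t+M_t$.

This has two consequences. First, $V$ is almost surely a continuity point of the map $v\mapsto\int_0^\cdot\chi(u_i^\top v)$. Second,

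$$
\lim_{\delta\to0}\limsup_n\,\mathbb E\int_0^11\{|u_i^\top V_t^n|\le\delta\}\,dt=0.
$$

Together with (16), the second consequence gives $\mathbb E\int_0^1|\alpha_i^n-\chi(u_i^\top V^n)|\to0$. The first then identifies $A_i=\int_0^\cdot\chi(u_i^\top V)$, which proves (6). $\square$

**Lemma B.3** (Closed-loop limit). *Fix an environment and either loop. Every sequence of horizons tending to infinity has a subsequence along which, for some solution of the bandit system:*

*(i) $\big(\sqrt T(\hat\theta_{a,T}-\theta_a^*),\ \hat\Sigma_a\big)\xrightarrow{d}\big(M_a(1),\ \langle M_a\rangle_1\big)$ for each $a$;*

*(ii) $\mathrm{MSE}_T\to\sum_{a,x}v_a(x)\|J^{-1}x\|^2\,\ell\big((2a-1)x^\top S\big)$;*

*(iii) $\mathrm{Reg}_T/\sqrt T\to\pi_{\min}\sum_x\Pr(X=x)\,|x^\top\Delta|\,\ell\big(\operatorname{sgn}(x^\top\Delta)\,x^\top S\big)$.*

*Proof.* Apply Lemma B.2 to $(M_0^T,M_1^T)$, with $\alpha_{a,x}^T(t)=(1-\pi_{\min})/\pi_{\lfloor tT\rfloor+1}(a\mid x)$. By Lemma B.1,

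$$
t\sqrt T\big(\hat\theta_{1,\lfloor tT\rfloor}-\hat\theta_{0,\lfloor tT\rfloor}\big)=\Delta t+M_1^T(t)-M_0^T(t)+o_p(1).\tag{17}
$$

Together with (3), this verifies (16).

To track regret, add a source with $q=0$ for each $x$ with $x^\top\Delta\ne0$. It reads $\operatorname{sgn}(x^\top\Delta)\,x^\top S$, and its process $\alpha$ is the probability of the worse arm at $x$ divided by $\pi_{\min}$. The other contexts contribute $o(\sqrt T)$ to the regret. All three claims now follow from Lemmas B.1 and B.2 and bounded convergence. $\square$

**Lemma B.4** (Realization). *Consider a layered system in $\mathbb R^m$ and a coordinate $j$ such that $e_j$ is regular in the reduced system. Suppose that $\ell(V^{(j)})\ge\underline\ell$ for all reduced solutions and $\ell(V^{(j)})\le\bar\ell$ for all full solutions.*

*For every $C<\underline\ell/\bar\ell$, some environment with $d=m+1$ satisfies $\liminf_T\mathrm{MSE}_T^{\rm PPAI}/\mathrm{MSE}_T^{\rm WLS}\ge C$. If $\mu=0$, it has $\theta_0^*=\theta_1^*$. If $\mu^{(j)}>0$, it also satisfies $\liminf_T\mathrm{Reg}_T^{\rm PPAI}/\mathrm{Reg}_T^{\rm WLS}\ge C$.*

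*Proof. Step 1: sources that read and write in the same direction.* Take finitely many vectors $z\in\mathbb R^d$ on distinct rays from the origin, including the ray of $e_j$. Shorten them so that $K=I-\sum zz^\top$ is positive definite. Add the vectors $K^{1/2}o_1,\dots,K^{1/2}o_d$, where $(o_i)$ is a generic orthonormal basis. The rays remain distinct, and now $\sum zz^\top=I$.

Draw $z$ with probability $p_z>0$. Independently, draw $\rho$ uniformly from $\{1,2,3\}$ and a random sign $\zeta$. Let $\phi(1),\phi(2),\phi(3)$ equal $1,-2,1$, so that $\mathbb E\phi(\rho)=\mathbb E[\rho\phi(\rho)]=0$. Set

$$
X=\frac{\rho z}{\sqrt{p_z\,\mathbb E\rho^2}},\qquad h_1(X)=c_z\phi(\rho),\qquad\xi_1=c_z'\zeta,\qquad h_0=\xi_0=0,
$$

with $\theta_0^*=0$ and $\theta_1^*=\Delta/\sqrt T$. This is an environment with $J=I$ and $V_0\equiv0$.

The sources on the ray of $z$ combine into one source that reads $z^\top S$. Its matrix $qq^\top$ is a fixed multiple of $c_z'^2zz^\top$ for PPAI. For WLS, a fixed multiple of $c_z^2zz^\top$ is added. We can therefore realize any collection of sources whose reading and writing vectors are parallel, with the removable ones absent under PPAI. These systems do not depend on the probabilities $p_z$.

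Since $h_1$ has mean zero on each ray, it contributes nothing to the expected reward of (3) or of any rule $1\{x^\top\theta>0\}$. This justifies the interpretation of regret given after Theorem 3.6.

*Step 2: separating the levels.* Add coordinate $d$ on a new highest level, with zero drift and the non-removable source $(e_j,e_d)$. Let $H_\eta$ be the diagonal matrix with entry $\eta^l$ at each coordinate of level $l$, and take $\Delta=H_\eta\mu$. Using Step 1, realize each source $(u,q)$ as follows.

- If $q$ is a multiple of $u$ on level $l$, read $u$ and write $\eta^lq$.
- If $u$ has level $l$ and $q$ has level $l'>l$, read $u+q$ and write $\eta^{l'}(u+q)$.

Then $V=H_\eta^{-1}S$ solves a system with drift $\mu$. In it, sources of the first kind are exactly $(u,q)$, and those of the second kind are

$$
\big(u+\eta^{l'-l}q,\ \ q+\eta^{l'-l}u\big).
$$

Let $\eta\to0$, and take any sequence of solutions. Their second moments are bounded, so the hypotheses of Lemma B.2 hold for the unperturbed system. We include a source $(e_j,0)$ to track the load of $V^{(j)}$.

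It follows that, for any $\delta>0$ and all small $\eta$, the loads of $S^{(j)}$ and $S^{(j)}+S^{(d)}$ are at least $\underline\ell-\delta$ for every PPAI solution. They are at most $\bar\ell+\delta$ for every WLS solution. Fix $\delta$ with $(\underline\ell-\delta)/(\bar\ell+\delta)>C$, and then fix such an $\eta$.

*Step 3: making these loads dominate.* In Lemma B.3(iii), the ray of $z$ has weight proportional to $\sqrt{p_z}\,|z^\top\Delta|$, and every load lies in $[1,\kappa]$. If $\mu^{(j)}>0$, give the ray of $e_j$ probability close enough to one. The regret ratio is then at least $C$.

Finally, multiply the last coordinate of $X$ by a small constant $s>0$. In the bandit system, this divides the last coordinate of $S$ by $s$. It leaves all gaps and all processes $x^\top S$ unchanged. Only the source added in Step 2 writes to the last coordinate, so its term dominates Lemma B.3(ii) as $s\to0$. For small $s$, the MSE ratio is at least $C$. $\square$

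The next lemma is classical (Keilson & Wellner, 1978; McNamara, 1983). We include its short proof.

**Lemma B.5** (Occupation bounds). *Let $G$ be a continuous martingale starting at zero, with variance rate in $[\underline\sigma^2,\bar\sigma^2]$, where $\underline\sigma>0$. Put $p=\underline\sigma/(\underline\sigma+\bar\sigma)$. Then $p\le\mathbb EO(G)\le1-p$. The lower bound is attained if the rate is $\bar\sigma^2$ on $\{G<0\}$ and $\underline\sigma^2$ on $\{G>0\}$.*

*Proof.* For $s>0$, define

$$
F(s,y)=\begin{cases}2(1-p)\,\Phi\big(y/(\bar\sigma\sqrt s)\big),&y\le0,\\[2pt]1-2p\,\Phi\big(-y/(\underline\sigma\sqrt s)\big),&y>0.\end{cases}
$$

This function is $C^{1,2}$ and takes values in $[0,1]$. For $y<0$ it is convex in $y$, with $F_s=\bar\sigma^2F_{yy}/2$. For $y>0$ it is concave in $y$, with $F_s=\underline\sigma^2F_{yy}/2$.

By Itô's formula, $F(t-s,G_s)$ is a supermartingale on $s<t$, and it is a martingale in the stated equality case. For almost every $t$, we have $\Pr(G_t=0)=0$. Letting $s\uparrow t$ gives $\Pr(G_t>0)\le F(t,0)=1-p$, with equality in that case. Integrate over $t$, and apply the same argument to $-G$. $\square$

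**Lemma B.6** (Noise shortens errors). *Let $\mu,b>0$ and*
$$
G_t=\mu t+D'_t+D''_t+\int_0^t\sqrt{b\chi(G_s)}\,dB_s.
$$
*Suppose that $D'$ and $D''$ are continuous square-integrable martingales starting at zero, both orthogonal to the Brownian motion $B$, and that $d\langle D'\rangle\le2\,dt$. Then, for all $y>0$,*
$$
\Pr\big(\sqrt{\kappa O(G)}>y\big)\le\frac4{y\sqrt b}\Big(\frac{b+2}{2\mu}+3\,\mathbb E\langle D''\rangle_1^{1/2}\Big).
$$

*Proof.* Let $K$ be half the local time of $G$ at zero. Tanaka's formula and Skorokhod's reflection lemma give

$$
K_1=\sup_{t\le1}\Big(-\int_0^t1\{G>0\}\,dG\Big).
$$

Put $P=\int1\{G>0\}(dD'+\sqrt b\,dB)$. Then $\langle P\rangle_t\le(b+2)\int_0^t1\{G>0\}\,ds$, so

$$
K_1\le\sup_t\Big(-P_t-\frac\mu{b+2}\langle P\rangle_t\Big)+\sup_t\Big|\int_0^t1\{G>0\}\,dD''\Big|.
$$

By the exponential martingale inequality, the first supremum exceeds $x$ with probability at most $e^{-2\mu x/(b+2)}$. For the second, use the bound $\mathbb E\sup_{t\le1}|M_t|\le3\,\mathbb E\langle M\rangle_1^{1/2}$ for continuous martingales starting at zero (Revuz & Yor, 1999, Proposition IV.4.7). Therefore

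$$
\mathbb EK_1\le\frac{b+2}{2\mu}+3\,\mathbb E\langle D''\rangle_1^{1/2}.\tag{18}
$$

Next let $R=\int1\{G\le0\}(dG-\mu\,dt)$. This is a martingale with $\langle R\rangle_1\ge\kappa b\,O(G)$. Tanaka's formula for the negative part gives

$$
R_1=K_1-(G_1)_--\mu\,O(G)\le K_1.
$$

Since $\mathbb ER_1=0$, it follows that $\mathbb E|R_1|\le2\,\mathbb EK_1$.

Let $\sigma$ be the first time that $|R|=x$, capped at $1$. Then $\mathbb ER_\sigma^2\le x\,\mathbb E|R_1|$. By the Doob and Markov inequalities,

$$
\Pr(\langle R\rangle_1>x^2)\le\Pr\big(\sup_t|R_t|\ge x\big)+\frac{\mathbb ER_\sigma^2}{x^2}\le\frac{2\,\mathbb E|R_1|}x\le\frac{4\,\mathbb EK_1}x.
$$

Take $x=y\sqrt b$ and apply (18). $\square$

# C. Extension to Other Policies

The discontinuity of $\epsilon$-greedy is not essential. What matters is that the policy responds to differences of order $n^{-1/2}$.

**Corollary C.1.** *Let $\psi:\mathbb R\to[\pi_{\min},1-\pi_{\min}]$ be measurable, with limits $\pi_{\min}$ at $-\infty$ and $1-\pi_{\min}$ at $+\infty$. The lower bounds in Theorems 3.5 and 3.6 remain true when (3) is replaced by*
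$$
\pi_n(1\mid x)=\psi\big(\sqrt n\,x^\top(\hat\theta_{1,n-1}-\hat\theta_{0,n-1})\big).
$$

This covers clipped softmax with temperature proportional to $n^{-1/2}$, and the Thompson-type rule in which $\psi$ is a clipped normal distribution function.

*Proof.* Take the environment from Lemma B.4, and multiply the rewards, predictions and $R_\theta$ by a constant $R$. For the MSE and regret ratios, this is equivalent to keeping the environment and replacing $\psi(\cdot)$ by $\psi(R\,\cdot)$.

Consider any sequence along which $R$ and $T$ both tend to infinity. Lemma B.1 still applies, and (17) still implies (16). Hence Lemma B.3 holds along this sequence, with the same bandit system.

The bounds in Lemma B.4 hold for all solutions of that system. For any $C'<C$, some fixed $R$ therefore gives the conclusions of Lemma B.4 with $C'$ in place of $C$. Since $C<\underline\ell/\bar\ell$ was arbitrary, both lower bounds follow. $\square$
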